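# A Silver Ratio Barrier for Diffusion Sampling on Smooth Manifolds with Locally Reliable Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudo numerical methods (Liu et al., 2022) were motivated by the observation that a denoising network can be trusted only in a thin band around the noisy data. We determine how fast a sampler can remove noise under this restriction. The data have a smooth density on a smooth manifold, and the sampler starts from an exact sample at a small noise level $\sigma$. At level $s$, the predicted noise has error $O(s^2)$ inside the band and is arbitrary outside it.

We give a two-step pseudo numerical method that samples at level $\delta$, to fixed total variation accuracy, with $\log_{1+\sqrt2}\log(1/\delta)+O(1)$ network calls. In every dimension $d\ge8$, we prove that every adaptive randomized sampler needs this many calls in the worst case, up to an additive constant. We also show that greater polynomial accuracy inside the band does not remove the barrier in high dimension. For fixed $N$, $d\ge7(N+1)^3$ and $\sigma\to0$, the threshold exponent $q$ for reaching level $\sigma^q$ with $N$ calls is exactly the Pell number $2,5,12,29,\dots$.

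## 1 Introduction

Diffusion models generate data by removing noise in steps, and each step costs a pass through a network. Denoising Diffusion Implicit Models (DDIMs; Song et al., 2021) allow long steps. Liu et al. (2022) split the DDIM step into a transfer part and a gradient part, and obtained faster samplers by reusing earlier network outputs in the gradient part.

Their design rests on two observations. The network is trained only in a narrow band, so a sampler should stay in that band. Within the band, its predictions become more precise as the noise vanishes. Their convergence analysis, however, concerns small steps for an equation that is defined everywhere. It leaves open how quickly a sampler can descend when the band itself is the constraint.

Later guarantees for reaching noise level $\delta$, such as those of Benton et al. (2024) and Potaptchik et al. (2024), use at least order $\log(1/\delta)$ steps, under weaker accuracy assumptions than ours. The lower bounds for arbitrary samplers that we know of, starting with Xun and Price (2026), concern growth with the dimension. Appendix A.1 discusses these and other related works.

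We turn the two observations into an oracle model and find its optimal order. Here *order* has its meaning from root finding: a method of order $\rho$ multiplies $\log(1/s)$ by about $\rho$ with each call. In the model of Section 2.2, our results are as follows.

- **A method of order $1+\sqrt2$.** One stored network output gives this order on every smooth data manifold. DDIM cannot exceed order $2$ while staying in the band, even on a circle.
- **A matching lower bound.** In every fixed dimension $d\ge8$, no sampler saves more than a bounded number of calls in the worst case as $\delta\to0$.
- **Saturation.** For $N$ calls and $d\ge7(N+1)^3$, the optimal exponent is unchanged when the error inside the band is reduced to any higher fixed power of the noise level.

## 2 Background

This section recalls pseudo numerical methods, states the model, and records a recurrence used in both directions.

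### 2.1 Pseudo Numerical Method

Let $X\sim\mu$ and $Z\sim\mathcal N(0,I_d)$ be independent, and let $p_s$ be the law of $X+sZ$. The ideal denoiser is
$$D(y,s)=\mathbb E[X\mid X+sZ=y],$$
and the ideal noise prediction is $(y-D(y,s))/s$. The variables of Liu et al. correspond to ours through $y=x_t/\sqrt{\bar\alpha_t}$ and $s=\sqrt{(1-\bar\alpha_t)/\bar\alpha_t}$. Their transfer part then becomes
$$\phi(y,e,s,s')=y+(s'-s)e .$$
The gradient part supplies $e$. DDIM uses the current noise prediction.

### 2.2 Data and Network

We call $\mu$ *smooth* if it has a smooth positive density on a smooth, properly embedded submanifold $M\subset\mathbb R^d$ without boundary. Our hard examples are *graph distributions*. These are orthogonal images of the law of $(G,f(G))$, where $G$ is standard Gaussian and $f$ is a polynomial map with coefficients in $[-1,1]$.

Fix $R\ge3$. The *band* at level $s$ is
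$$\mathcal B_R(s)=\{y:\operatorname{dist}(y,\,M\cap\{|x|\le R\})\le Rs\}.$$
Its $p_s$-mass is at least $1-\operatorname{tail}(R)$, where
$$\operatorname{tail}(R)=\mathbb P(|X|>R-2)+\mathbb P(|Z|>R-2).$$

A *call* is a pair $(y,s)$ with $0<s\le R$. A network is *$(R,B)$-reliable* if its answer $\hat D$ satisfies
$$|\hat D-D(y,s)|\le Bs^3\qquad\text{whenever } y\in\mathcal B_R(s).$$
This is error $Bs^2$ in the noise prediction. Nothing is required outside the band. Answers may be random, but they cannot depend on the sampler's future random choices.

A *sampler* receives $Y\sim p_\sigma$, makes $N$ calls, and outputs a point. It may be any measurable adaptive randomized algorithm, and it may call levels above $\sigma$. If its output is close to $p_\delta$ in total variation (TV) and $\operatorname{tail}(R)$ is small, the output must usually lie in $\mathcal B_R(\delta)$. Our lower bounds exclude even this weaker goal.

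### 2.3 Pell Numbers

Put $q_{-1}=0$, $q_0=1$ and $q_{n+1}=2q_n+q_{n-1}$. Then $q_n\asymp(1+\sqrt2)^n$.

Suppose $K\ge1$, $t_{-1}=1$ and $t_{n+1}=(K4^n)^{\pm1}t_n^2t_{n-1}$, with a fixed sign. Then
$$\log t_n=q_n\log t_0\pm\sum_{j<n}q_{n-1-j}\log(K4^j).$$
Since $q_{n-1-j}\le2^{-1-j}q_n$, it follows that
$$t_n\ \text{ lies between }\ t_0^{q_n}\ \text{ and }\ \big((4K)^{\pm1}t_0\big)^{q_n}.\tag{1}$$

## 3 Pseudo Numerical Method with Memory

We first identify the error that limits DDIM. We then cancel it with a new gradient part, and state the resulting algorithm and its order.

### 3.1 Limit of DDIM

Let $\pi$ be the nearest-point projection onto $M$. Near $M$, Laplace's method gives
$$D(y,s)=\pi(y)+s^2a(y)+O(s^4),\tag{2}$$
with $a$ smooth. On a curved manifold the second term can point away from $M$, and the next band must be wide enough to contain it.

**Property 3.1.** *Let $\mu$ be uniform on the unit circle, and let $s_0=\sigma$ be small in terms of $R$. Run DDIM with the exact denoiser on any decreasing schedule. If $y_n\in\mathcal B_R(s_n)$ for all $n\le N$, then $s_N\ge(\sigma/(8R+1))^{2^N}$.*

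Equation (2) and this property are proved in Appendix A.2.

### 3.2 Gradient Part

The last two answers contain almost the same vector $a$, with different weights. We therefore extrapolate in $s^2$:
$$\hat x_0=\hat D_0,\qquad \hat x_n=\hat D_n+\theta_n(\hat D_n-\hat D_{n-1}),\qquad \theta_n=\frac{s_n^2}{s_{n-1}^2-s_n^2}.\tag{3}$$
The two calls are $O(s_{n-1})$ apart, so the remaining bias is $O(s_n^2s_{n-1})$. This determines the next noise level.

### 3.3 Algorithm

Given $K\ge1$, set
$$\kappa_n=2^{-n}K^{-1/2},\qquad s_{-1}=1,\qquad s_0=\sigma,\qquad s_{n+1}=s_n^2s_{n-1}/\kappa_n^2 .$$

**Algorithm 1.**

1. Set $y_0=Y$.
2. For $n=0,\dots,N-1$, call the network at $(y_n,s_n)$, compute $\hat x_n$ by (3), and set
$$y_{n+1}=\phi\Big(y_n,\frac{y_n-\hat x_n}{s_n},s_n,s_{n+1}\Big)+\kappa_ns_{n+1}U_n,$$
where the $U_n$ are independent and uniform in the unit ball.
3. Return $\hat x_{N-1}+\delta Z'$, with $Z'$ a fresh standard Gaussian.

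The perturbations $U_n$ are needed only for the TV guarantee.

### 3.4 Convergence Order

**Property 3.2.** *Let $\mu$ be smooth and the network be $(R,B)$-reliable. There is $C=C(\mu,R,B)$ such that the following hold for $K\ge C$, $\sigma\le(4K)^{-4}$ and every $N\ge1$.*

*(a) If $y_0\in\mathcal B_{R-1}(\sigma)$, then $y_n\in\mathcal B_R(s_n)$ for all $n\le N$. This also holds when all $U_n=0$.*

*(b) For every $\delta\ge(4K\sigma)^{q_N}$, the output is within $\operatorname{tail}(R)+CK^{-1/2}$ of $p_\delta$ in TV.*

*The constant is uniform over graph distributions of a given dimension and bounded degree.*

The proof is in Appendix A.3. Table 1 compares the exponents.

| Calls $N$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| DDIM, at most | 2 | 4 | 8 | 16 | 32 | 64 |
| Algorithm 1 | 2 | 5 | 12 | 29 | 70 | 169 |

*Table 1: The exponent of $\sigma$ in the final noise level.*

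## 4 Lower Bound

A sampler could use longer memory, nonlinear updates, finite differences, or calls at distant parts of the manifold. The next two results cover all of these.

### 4.1 Fixed Dimension

**Property 4.1.** *Fix $d\ge8$, $R\ge3$ and $B,\sigma,\varepsilon>0$. There is $c_0>0$ with the following property. For every $N$, every sampler with $N$ calls and every $\delta\le c_0^{q_N}$, there are a quadratic graph distribution and an $(R,B)$-reliable network for which*
$$\mathbb P\big(\text{output}\in\mathcal B_R(\delta)\big)\le\varepsilon .$$

The proof, in Appendix A.4, changes the position and curvature of the manifold together so that every answer stays the same.

Now fix a TV tolerance in $(0,1/2)$, then a large $R$, then a small $\sigma$. By Properties 3.2 and 4.1, the optimal worst-case number of calls for quadratic graph distributions in dimension $d\ge8$ is
$$\boxed{\ \log_{1+\sqrt2}\log(1/\delta)+O(1)\ }\qquad(\delta\to0).$$
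The upper bound holds for every smooth distribution, with $R$, $\sigma$ and the additive constant depending on it.

### 4.2 More Accurate Network

Property 4.1 uses the permitted error $Bs^3$. A more accurate network exposes further terms of (2), so one might expect a higher order. In high dimension this does not happen.

**Property 4.2.** *Fix $N\ge1$, $d\ge7(N+1)^3$, $q>q_N$, $R,P\ge3$ and $\varepsilon>0$. For all sufficiently small $\sigma$ and every sampler with $N$ calls, there are a graph distribution of degree at most $4N$ and a deterministic network such that*
$$|\hat D(y,s)-D(y,s)|\le(\sigma s)^P\qquad\text{for } y\in\mathcal B_R(s),\ 0<s\le R,$$
*and yet $\mathbb P\big(\text{output}\in\mathcal B_R(\sigma^q)\big)\le\varepsilon$.*

Algorithm 1 attains every $q<q_N$, so the threshold is exact.

The proof is in Appendix A.5. On a randomly rotated product of many manifolds, any sampler can only form linear combinations of its input, its answers and random vectors. It has too few coefficients to adapt to all the factors. This forces a family of order conditions, whose analysis gives the Pell recurrence.

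## 5 Discussion

When the band is the constraint, the transfer part of Liu et al. together with one stored answer is optimal among all samplers, in the senses above.

The results are asymptotic, and their constants depend on the dimension and the geometry. The upper bound assumes an initial sample at level $\sigma$ and a strong form of accuracy at small noise. We make no claim about image quality with trained networks.

Three questions remain open. 1) What is the optimal order in fixed dimension when the network is exact inside the band? Neither lower bound covers this case. 2) What is the order when the noise prediction has error $s^\gamma$ with $\gamma<2$? 3) Can the dimension requirements be reduced?

## A Appendix

### A.1 Related Work

Benton et al. (2024), Potaptchik et al. (2024) and Chen et al. (2026) prove sampling guarantees under mean-square score error, with explicit dependence on dimension. Their bounds are polylogarithmic in the final noise level. Our doubly logarithmic bound uses stronger assumptions and does not track dimension.

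Permenter and Yuan (2024) treat denoising as approximate projection and derive a two-step sampler. The curvature bias in (2) is known; see, for example, arXiv:2612.43481. The closest predecessor of (3) is Zhang (2026), who extrapolates across noise scales to obtain a third-order terminal map with three evaluations. We apply Richardson extrapolation recursively along the trajectory, with one new call per step, and prove that this is optimal.

Jiao et al. prove step-size order lower bounds for particular solvers. Xun and Price (2026) prove a $\tilde\Omega(\sqrt d)$ lower bound for all samplers, using an oracle that is uninformative in low-density regions, as ours is. Their bound is $O(d)$ however small the final noise is. The preprints arXiv:2612.27482 and arXiv:2612.31494 study the trade-off between dimension and score accuracy.

Optimal order per evaluation is a classical question in root finding (Traub, 1964; Kung and Traub, 1974), where $1+\sqrt2$ occurs for some iterations with memory. Appendix A.5 borrows three ideas. Rotations that reduce algorithms to linear spans go back to Nemirovski and Yudin (1983); see Chewi et al. (2023) for a version in sampling. Lemma A.3 is a hitting-set argument in the manner of Heintz and Schnorr (1980) and Forbes and Shpilka (2018). Test problems that isolate single order conditions come from Butcher's theory (1963).

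### A.2 Expansion of the Denoiser

Write $D_f$ for the denoiser of $(G,f(G))$, and split points accordingly as $y=(y',y'')$. The norm of a polynomial is the Euclidean norm of its coefficients.

**Lemma A.1.** *(a) For smooth $\mu$, equation (2) holds uniformly on a neighborhood of any compact subset of $M$.*

*(b) For bounded $y$ and sufficiently small $f$ of bounded degree, each derivative of $D_f(y,s)$ in the coefficients of $f$ is bounded uniformly in $0<s\le R$.*

*Proof.* The denoiser is a ratio of two integrals over $M$ with weight $e^{-\Phi/s^2}$, where $\Phi(x)=|x-y|^2/2$. In (a), $\Phi$ has a unique nondegenerate minimum at $\pi(y)$. The same holds in (b): in the coordinate $t$, the function $\Phi$ is strongly convex on a large fixed ball, and it is at least $|t-y'|^2/2$ outside.

Divide both integrals by $s^{\dim M}e^{-\min\Phi/s^2}$ and apply the Morse lemma with parameters. Each integral becomes
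$$\int e^{-|w|^2/2}g(sw)\,dw,$$
with $g$ compactly supported and smooth in all variables, plus a remainder that is exponentially small together with its parameter derivatives. The denominator is bounded below. This proves (b) for small $s$, and compactness handles the other $s$.

For (a), expand $g$ at zero. The odd terms integrate to zero, which gives (2). ∎

The constants in (a) are uniform over graph distributions of fixed dimension and bounded degree, because their parameters range over a compact set.

**Proof of Property 3.1.** On the circle,
$$D(y,s)=\frac{I_1}{I_0}\Big(\frac{|y|}{s^2}\Big)\frac y{|y|},\qquad 1-\frac{I_1}{I_0}(x)\sim\frac1{2x},$$
where $I_0,I_1$ are modified Bessel functions. Hence $1-|D(y_n,s_n)|\ge s_n^2/4$ in the band when $\sigma$ is small. For $u_n=(|y_n|-1)/s_n$, the DDIM step reads
$$u_{n+1}=u_n-\Big(\frac1{s_{n+1}}-\frac1{s_n}\Big)\big(1-|D(y_n,s_n)|\big).$$
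Since $|u_n|,|u_{n+1}|\le R$, we get $s_{n+1}\ge s_n^2/(8R+1)$. Iterating proves the claim. ∎

### A.3 Order Analysis of Algorithm 1

Constants here depend only on $\mu,R,B$. By (1),
$$\sigma^{q_n}\le s_n\le(4K\sigma)^{q_n}\le\sigma^{3q_n/4}.$$
As $q_{n+1}\ge2q_n$, this gives $s_{n+1}\le s_n^{3/2}$. Put $\theta_0=0$, $\Delta_0=0$, and
$$r_n=\frac{s_{n+1}}{s_n},\qquad x_n=\pi(y_n),\qquad \Delta_n=x_n-x_{n-1},\qquad \tilde x_n=\pi(x_n+\theta_n\Delta_n).$$
Note that $\theta_n\le2s_n^2/s_{n-1}^2$ and $r_n,\theta_n\le2\sqrt\sigma$.

**Staying in the band.** We prove by induction that
$$|y_n-x_n|\le Rs_n,\qquad |\Delta_n|\le s_{n-1}^{3/2}.\tag{4}$$
These bounds keep $x_n$ within $C\sigma$ of $M\cap\{|x|\le R-1\}$, so they imply (a).

Assume (4) up to $n\ge1$. Then $|y_n-y_{n-1}|\le Cs_{n-1}$. Equation (2), reliability and the identity $(1+\theta_n)s_n^2=\theta_ns_{n-1}^2$ give
$$\hat x_n=x_n+\theta_n\Delta_n+\theta_ns_{n-1}^2\big(a(y_n)-a(y_{n-1})\big)+O(s_n^3+\theta_ns_{n-1}^3).$$
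The last two terms are $O(s_n^2s_{n-1})$. The chord $\Delta_n$ has normal component $O(|\Delta_n|^2)$ at $x_n$. Hence $x_n+\theta_n\Delta_n$ is within $C\theta_n|\Delta_n|^2\le Cs_n^2s_{n-1}$ of $M$. Therefore
$$|\hat x_n-\tilde x_n|\le C\kappa_n^2s_{n+1},\qquad |\tilde x_n-x_n|\le2\theta_n|\Delta_n|\le4s_n^{5/3}.\tag{5}$$
For $n=0$, these bounds follow directly from (2) and reliability.

The update now gives
$$y_{n+1}=\tilde x_n+r_n(y_n-\tilde x_n)+O(\kappa_ns_{n+1}).\tag{6}$$
Since $\tilde x_n\in M$,
$$\frac{|y_{n+1}-x_{n+1}|}{s_{n+1}}\le\frac{|y_n-x_n|}{s_n}+4s_n^{2/3}+C\kappa_n .$$
The initial ratio is at most $R-1$, and the increments sum to less than $1$ for large $K$. This proves the first bound in (4).

For the second, note that $\pi(x_n+r_n(y_n-x_n))=x_n$ and that $\pi$ is Lipschitz. By (5) and (6),
$$|\Delta_{n+1}|\le C(s_n^{5/3}+\kappa_ns_{n+1})\le s_n^{3/2}.$$
This completes the induction.

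**A reference chain.** Replace $\hat x_n$ by $\tilde x_n$ throughout Algorithm 1. The resulting chain uses no network and obeys the same estimates.

Write $Y=X+\sigma Z$, and work on the event $|X|,|Z|\le R-2$. Given a common past, the next iterates of the two chains are uniform on balls of radius $\kappa_ns_{n+1}$. By (5), their centers differ by at most $C\kappa_n^2s_{n+1}$. They can thus be coupled to agree except with probability $C\kappa_n$. The final Gaussian steps can be coupled in the same way, since $\delta\ge s_N$. The total failure probability is at most $CK^{-1/2}$.

**Law of the reference chain.** Fix $Z$ and all $U_n$, and regard the reference iterates as functions of $X\in M\cap\{|x|<R-1\}$. If $g$ maps into a fixed compact part of $M$ and has derivative of norm at most $2$, then $\pi\circ g=g$ gives
$$\|\pi(g+h)-g\|_{C^1}\le C\|h\|_{C^1}$$
for small $h$.

Put $\tilde x_{-1}=X$, $A_n=\|y_n-\tilde x_{n-1}\|_{C^1}$, $E_n=\|\tilde x_n-x_n\|_{C^1}$ and $E_{-1}=0$. As long as the derivatives of $x_n$ and $\tilde x_n$ have norm at most $2$,
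$$\|x_n-\tilde x_{n-1}\|_{C^1}\le CA_n,\qquad E_n\le C\theta_n(A_n+E_{n-1}),\qquad A_{n+1}\le Cr_n(A_n+E_n)+s_{n+1}.$$
For large $K$ this yields
$$A_{n+1}+E_n\le\tfrac12(A_n+E_{n-1})+s_{n+1}.$$
Since $A_0\le R\sigma$, we obtain $\sum_n(A_n+E_n)\le C\sigma$. The derivative bounds therefore persist, and the map $X\mapsto\tilde x_{N-1}$ is within $C\sigma$ of the identity in $C^1$.

On $M\cap\{|x|\le R-2\}$ this map is injective, with Jacobian $1+O(\sigma)$. It sends the restriction of $\mu$ to a measure bounded by $(1+C\sigma)\mu$. Average over $Z$ and the $U_n$, and add $\delta Z'$. For every measurable set $A$, the actual output then satisfies
$$\mathbb P(\text{output}\in A)\le(1+C\sigma)\,p_\delta(A)+CK^{-1/2}+\operatorname{tail}(R).$$
This proves Property 3.2. ∎

### A.4 Lower Bound in Fixed Dimension

Let $f:\mathbb R^{d-1}\to\mathbb R$ be a polynomial of degree at most two, with independent coefficients uniform on $[-1,1]$. Put $h_f(y)=y''-f(y')$. There is $R_1=R_1(R,d)\ge1$ such that, for $s\le R$,
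$$y\in\mathcal B_R(s)\quad\Longrightarrow\quad|y'|\le R_1\ \text{ and }\ |h_f(y)|\le R_1s .$$
Constants $C$ below depend only on $R,B,d$.

**Lemma A.2.** *Let $|y'|\le R_1$, $|h_f(y)|\le2R_1s$ and $s\le R$. For $V$ of degree at most two, put $\dot D[V]=\partial_\lambda D_{f+\lambda V}(y,s)|_{\lambda=0}$.*

*(a) $|\dot D[V]|\le C\|V\|$.*

*(b) If $\ell$ is affine, $\ell(y')=0$, $|\nabla\ell|=1$ and $\nabla\ell\perp\nabla f(y')$, then $|\dot D[\ell^2-s^2]|\le Cs^3$.*

*Proof.* Under the posterior, write $G=y'+sW$. The density of $W$ is proportional to
$$\exp\big(-\tfrac12|w|^2-\tfrac12\zeta(w)^2-\tfrac12|y'+sw|^2\big),\qquad \zeta(w)=\frac{h_f(y)}s-\nabla f(y')\cdot w-\frac s2w^\top\nabla^2f\,w .$$
Differentiating $D=y+s\,\mathbb E(W,-\zeta)$ gives
$$\dot D[V]=(0,\mathbb EV(G))+\operatorname{Cov}\big((W,-\zeta),\ \zeta V(G)\big).$$
The weight is at most $e^{-|w|^2/2}$ and its integral is bounded below. All moments are therefore bounded, which proves (a).

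In (b), $V(G)=s^2(W_1^2-1)$ with $W_1=\nabla\ell\cdot W$. Factor out $s^2$. Setting $s=0$ in the weight and in $\zeta$, with $h_f(y)/s$ held fixed, changes each remaining expectation by $O(s)$. After this change, $W_1$ is standard Gaussian and independent of $\zeta$ and of the components of $W$ orthogonal to $\nabla\ell$. Both terms then vanish, because $\mathbb E(W_1^2-1)=\mathbb E\,W_1(W_1^2-1)=0$. ∎

**The network.** Denote the calls by $(y_i,s_i)$, $0\le i<N$, and the output by $y_N$. At call $i$, draw fresh uniform variables $\varrho_i\in[R_1,2R_1]$ and $\upsilon_i\in[0,1]^d$. *Accept* the call if $|y_i'|\le R_1$ and $|h_f(y_i)|\le\varrho_is_i$.

For an accepted call, round $D_f(y_i,s_i)$ to the lattice $bs_i^3(\mathbb Z^d+\upsilon_i)$, where $b=B/\sqrt d$. Otherwise return $0$. This network is $(R,B)$-reliable. The *transcript* consists of the answers and the acceptance decisions.

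We first treat samplers that receive no initial sample. For a small $\eta>0$ and a small constant $c=c(R,B,d)$, put
$$\eta_n=2^{-n}\eta,\qquad t_{-1}=1,\qquad t_0=\eta,\qquad t_{n+1}=c\,\eta_n^2t_n^2t_{n-1}.$$

Call $y_i$ a *hit* if $|y_i'|\le R_1$ and $|h_f(y_i)|\le t_i$. Call $i$ *fragile* if either $|h_f(y_i)|/s_i$ is within $\eta_i$ of $\varrho_i$, or $D_f(y_i,s_i)$ is within $\eta_ibs_i^3$ of the boundary of its rounding cell. Since $\varrho_i$ and $\upsilon_i$ are fresh, this has probability at most $C\eta_i$.

Let $\mathcal G_n$ be the event that all coefficients of $f$ lie in $[-1+\eta,1-\eta]$ and that no call $i\le n$ is a hit or fragile. We claim that
$$\mathbb P(\mathcal G_n\text{ holds and }y_{n+1}\text{ is a hit})\le\eta_n.\tag{7}$$

**An invisible perturbation.** Fix all randomness except $f$. The transcript up to call $n$ takes countably many values, so it partitions the coefficient cube into cells. On one cell, the calls and $y_{n+1}$ are fixed. We may assume $|y_{n+1}'|\le R_1$.

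Let $I=\{\max(0,n-2),\dots,n\}$, and slice the cell by the values of $\nabla f(y_i')$ for $i\in I$. On one slice, choose an affine function $\ell$ that vanishes at $y_i'$ for $i\in I\cup\{n+1\}$ and whose unit gradient is orthogonal to these gradients of $f$. There are at most six linear conditions on $\nabla\ell$, and $d-1\ge7$, so this is possible.

Let $s_*$ be the least accepted level with index in $I$, or $1$ if there is none. Put
$$V=\ell^2-s_*^2,\qquad \Lambda=c\,\eta_nt_n^2t_{n-1}/s_*^2 .$$
Then $\|V\|\le C$. Adding a multiple of $V$ preserves the gradients that define the slice.

Suppose $f$ satisfies $\mathcal G_n$. Every accepted call has $s_i\ge t_i/(2R_1)$, and so
$$\Lambda\le Cc\,\eta_nt_{n-1}.$$
In particular, $f+\lambda V$ stays in the cube for $|\lambda|\le\Lambda$. We check that it has the same transcript.

Calls with $|y_i'|>R_1$ remain rejected. For the others, $|h_f(y_i)|>t_i$. The residual changes by at most $\Lambda s_*^2$ if $i\in I$, and by at most $C\Lambda$ otherwise. Both are at most $Cc\eta_nt_i$, so the relative change is at most $Cc\eta_n$. The call is not fragile, so the decision is unchanged for small $c$.

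For an accepted call, apply Lemma A.2 along the segment.

- If $i\le n-3$, the denoiser changes by at most $C\Lambda$. Here $t_{n-1}\le t_{n-3}^4\le Cs_i^3$.
- If $i\in I$ and $s_i=s_*$, it changes by at most $C\Lambda s_i^3$.
- If $i\in I$ and $s_i>s_*$, write $V=(\ell^2-s_i^2)+(s_i^2-s_*^2)$. The change is at most $C\Lambda s_i^2$. Either call $i$ or the call at level $s_*$ has index at most $n-1$, so $t_{n-1}\le Cs_i$.

In every case the change is at most $Cc\eta_ns_i^3$. For small $c$, the rounded answer is therefore unchanged.

Thus any line parallel to $V$ that meets $\mathcal G_n$ in the slice contains a segment of the cell of parameter length $2\Lambda$. On this line,
$$h_{f+\lambda V}(y_{n+1})=h_f(y_{n+1})+\lambda s_*^2 .$$
Hits occupy parameter length at most $2t_{n+1}/s_*^2=2\Lambda\eta_n$. Integrating over lines and slices, and summing over cells, proves (7).

**Conclusion.** The constant coefficient of $f$ is uniform, so $y_0$ is a hit with probability at most $\eta$. A union bound with (7) shows that $y_N$ is a hit with probability at most $C\eta$. By (1), $t_N\ge(c\eta^3/4)^{q_N}$. With $c_0=c\eta^3/(4R_1)$ and $\delta\le c_0^{q_N}$, every output in $\mathcal B_R(\delta)$ is a hit.

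Now give the sampler $Y\sim p_\sigma$. Choose a ball that contains $Y$ with probability at least $1-\varepsilon/2$ for every $f$. The conditional density of $Y$ given $f$ is at most $(2\pi\sigma^2)^{-d/2}$, and each fixed value of $Y$ defines a sampler of the kind just treated. The success probability is thus at most $\varepsilon/2+C'\eta$, with $C'$ independent of $N$ and $\eta$. Choosing $\eta$ small and averaging over $f$ proves Property 4.1. ∎

### A.5 Lower Bound for More Accurate Networks

**Lemma A.3.** *Let $\mathcal P$ be a semialgebraic set, of dimension at most $k$, of vector-valued polynomials of bounded degree on $\mathbb R^e$. Let $\omega_1,\dots,\omega_{k+1}$ be independent and have densities. Almost surely there is $\Gamma<\infty$ such that*
$$\|p\|\le\Gamma\max_j|p(\omega_j)|\qquad\text{for all }p\in\mathcal P .$$

*Proof.* We use three standard facts about semialgebraic sets (Bochnak et al., 1998). Closure preserves dimension. Semialgebraic maps do not increase it. The dimension of a family is at most that of its base plus the largest dimension of a fiber.

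The closure $\Sigma$ of $\{p/\|p\|:0\ne p\in\mathcal P\}$ is compact and has dimension at most $k$. The set of tuples $(p,\omega_1,\dots,\omega_{k+1})$ with $p\in\Sigma$ and all $p(\omega_j)=0$ has dimension at most
$$k+(k+1)(e-1)<(k+1)e.$$
Its projection to the $\omega$ variables is therefore null. Off this projection, $\max_j|p(\omega_j)|$ has a positive minimum on $\Sigma$. ∎

**The instance.** Put $m=N+1$, $k=3m^2$ and $\gamma=\sigma^\eta$, where $\eta>0$ will depend only on $N$ and $q$. A *block* is the law of $(G,\gamma f(G))$ in $\mathbb R^{2m}$. Here $f:\mathbb R^m\to\mathbb R^m$ has degree at most $4N$ and independent coefficients uniform on $[-1,1]$.

Take the product of $k+1$ independent blocks, which uses at most $7m^3$ coordinates. Fill the remaining coordinates with standard Gaussians, and apply a Haar random orthogonal map $O$.

Let $D^J_f$ be the Taylor polynomial of $D_f$ of degree $J$ in $f$, at $f=0$. At $f=0$ the posterior of $G$ is
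$$\mathcal N\big(y'/(1+s^2),\,vI\big),\qquad v=\frac{s^2}{1+s^2}.$$
Differentiation under the integral shows that $D_f^J(y,s)$ is a polynomial in $(y,f)$, with coefficients rational in $s^2$.

The network returns $0$ outside the band. Inside the band it returns the exact denoiser if $s\le\sigma^q$. At other levels it uses $D^J_{\gamma f}$ in each block and the exact denoiser in the filling coordinates. By Lemma A.1(b), its error in the band is $O(\gamma^{J+1})$. Fix $J\ge2N+1$ with $\eta J\ge(1+q)P$. The error is then at most $(\sigma s)^P$ for small $\sigma$.

**Reduction to linear combinations.** Express all vectors in the unrotated coordinates. We can realize the interaction so that every call, and the output, lies in the span of $Y$, the earlier answers, and independent standard Gaussian vectors $\xi_0,\dots,\xi_N$.

To see this, fix the blocks, $Y$ and the sampler's randomness, and reveal $O$ only as needed. At each stage, $O$ is known on the span $E$ of the vectors seen so far. It is conditionally uniform among the orthogonal maps with that restriction. The component of a new call orthogonal to $OE$ therefore pulls back to a uniform direction in $E^\perp$, which we generate by projecting a fresh Gaussian onto $E^\perp$. We then compute the answer and reveal its image under $O$. The output is handled like a call.

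Assign level $\sigma^q$ to the output, and suppose it lies in its band. Stop at the first in-band point of level at most $\sigma^q$, and discard the earlier out-of-band calls, whose answers are zero. We are left with in-band points $y_0,\dots,y_n$, where $n\le N$ and $s_n\le\sigma^q$. In each block,
$$y_i\in\operatorname{span}(Y,\xi_0,\dots,\xi_N,D_0,\dots,D_{i-1}),\qquad D_i=D^J_{\gamma f}(y_i,s_i)\quad(i<n),\tag{8}$$
with the same scalar coefficients in all blocks, and $Y=(G,\gamma f(G))+\sigma Z$.

Collect these coefficients, the levels, $\sigma$ and $\gamma$ into a parameter vector. It has at most $2m^2+N+2\le k$ entries. For each value of this vector, (8) defines $y_i$ and $D_i$ as polynomials of bounded degree in
$$\omega=(f,G,Z,\xi_0,\dots,\xi_N).$$
Their coefficients are rational in the parameters. The residuals $h_i=y_i''-\gamma f(y_i')$ thus range over a semialgebraic set of dimension at most $k$.

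The $k+1$ blocks supply independent values of $\omega$, each with a density. At each of them, band membership gives $|h_i|\le Cs_i$. Lemma A.3 yields
$$\|h_i\|\le C\Gamma s_i\qquad(0\le i\le n).\tag{9}$$
The law of $\Gamma$ depends on neither $\sigma$ nor the sampler. The lemma holds for all parameter vectors at once, so it covers the adaptively chosen one. From now on we fix that vector and treat (8) as a system of polynomial identities.

**Order conditions.** Put $\chi=v(1-v)=s^2/(1+s^2)^2$, and let $\chi_i$ be its value at $s_i$. For $t\sim\mathcal N(0,v)$ and $l\ge1$, the quantities $\mathbb Et^{2l}$ and $s^{-2}\operatorname{Cov}(t^2,t^{2l})$ are nonzero constant multiples of $v^l$ and $v^l(1-v)$, respectively. Hence, for $1\le a\le N$, there are even polynomials $\alpha_a,\beta_a$ of degree at most $4N$, vanishing at zero, such that for every $s$,
$$\mathbb E\alpha_a(t)=\chi^a,\qquad s^{-2}\operatorname{Cov}(t^2,\beta_a(t))=\chi^a .$$
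Also put $\alpha_0=1$.

A *word* is $w=a_1\cdots a_rb$, where $0\le r\le N$, $a_j\in\{1,\dots,N\}$ and $b\in\{*,0,1,\dots,N\}$. It defines the following substitution for $\omega$, with $e_j$ the standard basis of $\mathbb R^m$:
$$\gamma f(t)=\sum_{j=1}^r\big(u_jt_j^2\,e_j+u_j'\beta_{a_j}(t_j)\,e_{j+1}\big)+u\,\alpha_b(t_{r+1})\,e_{r+1},$$
and $G$, $Z$ and all $\xi_j$ equal to zero. If $b=*$, omit the last term and take $Z=(0,ue_{r+1})$ instead. The map $f$ is even, so $y_i'=D_i'=0$ after substitution.

Let $\lambda_w(y)$ be the coefficient of $u\prod_ju_ju_j'$ in the first coordinate of $y''$. This is a linear functional, and it vanishes on every $\xi_j$. We have $\lambda_0(Y)=1$, $\lambda_*(Y)=\sigma$, and $\lambda_w(Y)=0$ for all other words. Moreover,
$$\lambda_*(D_i)=0,\qquad \lambda_b(D_i)=\chi_i^b\ \ (b\ne*),\qquad \lambda_{aw}(D_i)=\chi_i^a\big(\lambda_w(y_i)-\lambda_w(D_i)\big).\tag{10}$$

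To prove (10) we may use the exact denoiser, since the monomials involved have degree at most $2N+1\le J$. The first two identities follow from the posterior at $f=0$.

For the third, the first coordinate of $D_i''$ is $u_1$ times the posterior mean of $t_1^2$. We need the derivative of this mean in $u_1'$ at $u_1=u_1'=0$. At that point, $t_1\sim\mathcal N(0,v)$ is independent of the other coordinates, whatever $y_i''$ is. The dependence of $y_i''$ on $u_1'$ therefore contributes nothing. Differentiating the posterior weight gives
$$s_i^{-2}\operatorname{Cov}\Big(t_1^2,\ \beta_a(t_1)\,\big(y_i''-\gamma f(t)\big)_2\Big)=\chi_i^a\,(y_i''-D_i'')_2 .$$
The remaining substitution is that of $w$ with all indices shifted by one. This proves (10).

For a formal combination $\psi=\sum_wc_w\lambda_w$, put $\|\psi\|=\sum_w|c_w|$, and let $c(\psi)$ be the coefficient of $\lambda_0$. The coefficient that a word $w$ extracts from $h_i$ equals $\lambda_w(y_i)-\mathbf 1_{w=0}$. Its size is at most $C\gamma^{-2N-1}\|h_i\|$, because the substitution is linear in the variables $u,u_j,u_j'$. By (9),
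$$|\psi(y_i)-c(\psi)|\le Ls_i\|\psi\|,\qquad L=C(1+\Gamma)\gamma^{-2N-1}.\tag{11}$$

Enlarge $C$ so that $L\ge(1+R^2)^2$. Write $\lesssim$ for an inequality up to a power of $L$ that depends only on $N$. Then $s_i^2\lesssim\chi_i\le1/4$. Equation (11) gives $|\lambda_w(y_i)|\lesssim1$, and induction on the length of $w$ in (10) gives
$$|\lambda_w(D_i)|\lesssim\chi_i\qquad(w\ne0).\tag{12}$$

**The Pell recurrence.** Define two linear operations on formal combinations. The operation $S$ raises the first letter of a word by one, with $S\lambda_*=0$. The operation $T$ is given by $T\lambda_w=\lambda_{1w}+S\lambda_w$. By (10),
$$(S\psi)(D_i)=\chi_i\psi(D_i),\qquad (T\psi)(D_i)=\chi_i\psi(y_i).$$
Both operations have norm at most $2$. Their images vanish on $Y$ and have no $\lambda_0$ component.

For $0\le j\le n$ we construct $\psi_j$ with
$$c(\psi_j)=1,\qquad \psi_j(Y)=\psi_j(D_0)=\dots=\psi_j(D_{j-1})=0,\qquad \|\psi_j\|\lesssim\sigma^{-q_j}.\tag{13}$$
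It will use only words with $r\le j$ and numerical letters at most $j$, so every operation below is defined. By (8), such a $\psi_j$ vanishes on $y_0,\dots,y_j$. Then (11) gives
$$1/s_j\lesssim\sigma^{-q_j}.\tag{14}$$

Start with $\psi_{-1}=\lambda_0$ and $\psi_0=\lambda_0-\lambda_*/\sigma$. For $0\le j<n$ there are two cases.

*Case 1: $|\psi_{j-1}(y_j)|\ge1/2$.* Put
$$\psi_{j+1}=\psi_j-\frac{\psi_j(D_j)}{\chi_j\,\psi_{j-1}(y_j)}\,T\psi_{j-1}.$$
The functional $T\psi_{j-1}$ vanishes on $D_0,\dots,D_{j-1}$, and its multiplier is chosen so that $\psi_{j+1}(D_j)=0$. By (12), $|\psi_j(D_j)|\lesssim1+\chi_j\|\psi_j\|$. Using (14),
$$\|\psi_{j+1}\|\lesssim\|\psi_j\|+\big(\chi_j^{-1}+\|\psi_j\|\big)\|\psi_{j-1}\|\lesssim\sigma^{-2q_j-q_{j-1}}=\sigma^{-q_{j+1}}.$$

*Case 2: $|\psi_{j-1}(y_j)|<1/2$.* Now (11) gives the stronger bound $1/s_j\lesssim\sigma^{-q_{j-1}}$. Put
$$\psi_{j+1}=\psi_j-\chi_j^{-1}S\psi_j .$$
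Then $\psi_{j+1}(D_i)=(1-\chi_i/\chi_j)\,\psi_j(D_i)=0$ for $i\le j$, and
$$\|\psi_{j+1}\|\lesssim\sigma^{-q_j-2q_{j-1}}\le\sigma^{-q_{j+1}}.$$

This proves (13) in both cases.

**Conclusion.** By (14) with $j=n$, success of the sampler implies
$$\sigma^q\ge s_n\ge L^{-C_N}\sigma^{q_N},$$
where $C_N>0$ depends only on $N$. Choose
$$\eta=\frac{q-q_N}{2(2N+1)C_N}.$$
Success then forces $C(1+\Gamma)\ge\sigma^{-(q-q_N)/(2C_N)}$. Since $\Gamma$ is almost surely finite and has a fixed law, this probability tends to zero as $\sigma\to0$, uniformly over samplers. Averaging over the instance proves Property 4.2. ∎
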